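# Root Finding Without Memory Beyond Traub's Bound: The Critical Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-point iteration without memory which uses $f,f',\dots,f^{(r)}$ has one-step order at most $r+1$. We ask when the same bound holds for the R-order of the sequences it produces. The setting is a real scalar equation, a simple root, exact arithmetic and $r\ge1$.

Iterations $x_{k+1}=x_k+\Psi(f(x_k),\dots,f^{(r)}(x_k))$ are constructed whose R-order exceeds $r+1$ for every $f\in C^{r+2}$ and every starting point near the root. The function $\Psi$ is discontinuous, but it never sees $x_k$, so it cannot read information hidden in the digits of the iterate. With Newton's data the R-order exceeds $2.05$.

For every $\theta<1$, an R-order above $r+1$ is also obtained with $\Psi$ of class $C^{r,\theta}$, for almost every polynomial of degree greater than $r$ and almost every nearby start. This is impossible for iteration functions of class $C^{r+1}$. The critical smoothness is therefore $r+1$.

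The discontinuous construction also gives translation invariant multipoint iterations without memory which use $n\ge2$ evaluations and have R-order greater than $2^{n-1}$.

## I. Introduction

Traub [7] showed that an iteration which uses $f$ and $r$ derivatives at a single point has order at most $r+1$. In particular, Newton's method is optimal for its data. Kung and Traub [4] conjectured the bound $2^{n-1}$ for $n$ evaluations without memory, and Colbrook [3] has recently proved it. These bounds concern a one-step error estimate that must hold at all points near the root. The cost of reaching high accuracy depends instead on the R-order [5] of the sequence actually generated. When unlimited memory is allowed, Brent, Winograd and Wolfe [1] showed that the best order for one-point data is $r+2$.

Cohen [2, §II.4], following an observation of Winograd, showed that old data can be written into the remote digits of the iterate and read back at the next step. An algorithm can thus have more memory than its form suggests. He noted the difficulty of describing the algorithms which do not encode, and he strengthened the definition of rate so that encoding would not count. Woźniakowski [10] proved maximality theorems with a related definition. Rissanen [6] restricted the class of algorithms in his proof that the secant method is optimal.

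We keep the R-order and ask which restrictions on the algorithm restore the bound $r+1$. There are two natural candidates.

The first is translation invariance, under which the step depends only on the values of $f$ and its derivatives. This disables Winograd's device. We show that it does not restore the bound. For $r\ge2$ the bound fails even if the step is also unchanged when $f$ is multiplied by a constant.

The second is smoothness. We show that $r+1$ continuous derivatives restore the bound for almost every polynomial of degree greater than $r$, and that no Hölder class of lower exponent does.

In our algorithms the information passes from step to step through the residual, although the algorithm does not know what the next residual will be. Signalling through the state of a system is familiar from Witsenhausen's example in stochastic control [8]. We also use his graph colouring method for communication with side information [9]. We know of no earlier iteration without memory which exceeds Traub's bound on general smooth equations and is translation invariant or continuously differentiable.

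Chapter II states the results and reduces them to a problem in two variables. Chapter III contains the construction. Chapter IV treats smoothness, and Chapter V treats multipoint and affine invariant algorithms.

## II.1 Notation

Newton's method is $x_{k+1}=\Phi(x_k,f(x_k),f'(x_k))$ with $\Phi(x,f_0,f_1)=x-f_0/f_1$. In general we fix $r\ge1$ and use the following notation.

(i) $q=r+1$.

(ii) $d(f,x)=(x,f(x),\dots,f^{(r)}(x))$ is the data at $x$, and $\Omega=\{(x,f_0,\dots,f_r)\in\mathbb R^{r+2}:f_1\ne0\}$.

(iii) An *algorithm* is a map $\Phi:\Omega\to\mathbb R$. Its *solution sequences* are given by $x_{k+1}=\Phi(d(f,x_k))$.

(iv) $\Phi$ is *translation invariant* if $\Phi=x+\Psi(f_0,\dots,f_r)$. It is *scale invariant* if it is unchanged when all the $f_j$ are multiplied by the same nonzero number.

(v) $(f,\alpha)$ is *admissible* if $f$ is real and of class $C^{r+2}$ near $\alpha$, with $f(\alpha)=0\ne f'(\alpha)$.

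(vi) $C^{r,\theta}$ is the class of $C^r$ functions whose derivatives of order $r$ are locally Hölder continuous with exponent $\theta$.

(vii) "Almost every polynomial" refers to Lebesgue measure on the real coefficients.

**(1) Definition:** The *rate*, or R-order, of a sequence $x_k\to\alpha$ is
$$\liminf_{k\to\infty}\Big(\log\frac1{|x_k-\alpha|}\Big)^{1/k},$$
where $\log(1/0)=\infty$.

## II.2 Statement of Results

**(2) Theorem:** For every $r\ge1$ there are a number $p>r+1$ and a translation invariant Borel algorithm with the following property. For every admissible $(f,\alpha)$, every solution sequence starting in some neighborhood of $\alpha$ converges to $\alpha$ with rate at least $p$.

For $r=1$ one may take $p=36.8^{1/5}>2.05$. For $r\ge2$ the algorithm is also scale invariant.

**(3) Theorem:** For every $r\ge1$ and $0<\theta<1$ there are a number $p>r+1$ and a translation invariant algorithm $\Phi\in C^{r,\theta}(\Omega)$, scale invariant if $r\ge2$, with the following properties.

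(a) For every admissible $(f,\alpha)$ we have $|\Phi(d(f,x))-\alpha|\le\frac12|x-\alpha|$ near $\alpha$.

(b) Let $(f,\alpha)$ be admissible and put $f_\lambda=f+\lambda(x-\alpha)^r$. Let $J$ be a compact interval of values of $\lambda$ for which $f_\lambda'(\alpha)\neq0$. Then for each $x_0$ in some neighborhood of $\alpha$, the solution sequence for $f_\lambda$ converges with rate at least $p$ for almost every $\lambda\in J$.

(c) Let $N\ge r+1$. For almost every polynomial of degree $N$ and each of its simple real roots, almost every start in some neighborhood of the root gives rate at least $p$.

**(4) Theorem:** Let $\Phi\in C^{r+1}(\Omega)$ be any algorithm and let $N\ge r+1$. For almost every polynomial $f$ of degree $N$ and each of its simple real roots $\alpha$, there is $c>0$ such that
$$|\Phi(d(f,x))-\alpha|\ge c|x-\alpha|^{r+1}\quad\text{near }\alpha .$$
Hence every solution sequence which converges to $\alpha$ without reaching it has rate at most $r+1$.

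Thus no algorithm of class $C^{r+1}$ has properties (a) and (c) with $p>r+1$.

## II.3 Reduction to Two Variables

Put $u=f/f'$, $A_j=f^{(j)}/f'$ and $\kappa=(-1)^q/q!$. From the data we form the two numbers
$$y=u,\qquad \gamma=\begin{cases}\frac12\log|f'|,&r=1,\\ \kappa A_r,&r\ge2.\end{cases}$$

**(5) Lemma:** There is a polynomial $S$ in $u,A_2,\dots,A_r$ with the following property. Let $(f,\alpha)$ be admissible, and put $a=\gamma(\alpha)$ and $c=\gamma'(\alpha)$. Then, as $x\to\alpha$,
$$\gamma=a+cy+O(y^2).\tag{6}$$
If $|w|\le|y|$ and $y^+$ is the value of $y$ at $x^+=x+S+w$, then
$$y^+=cy^q+w+O\big(|y|^{q+1}+|y||w|\big).\tag{7}$$

**Proof:** Let $e=x-\alpha$. Since $y=e+O(e^2)$ and $\gamma$ is of class $C^2$, (6) holds.

The equation $u+h+\sum_{j=2}^rA_jh^j/j!=0$ has an analytic solution $h$ vanishing at $u=0$. The coefficients of its power series in $u$ are polynomials in the $A_j$. Let $S_0$ be the sum of the terms of degree at most $q$ in $u$.

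By Taylor's theorem, the left side of the equation takes the value $-\kappa A_q(\alpha)e^q+O(|e|^{q+1})$ at $h=-e$. Its derivative in $h$ is $1+O(e)$ for $h=O(e)$. Therefore
$$x+S_0-\alpha=\kappa A_q(\alpha)e^q+O(|e|^{q+1}).$$

If $r=1$, then $\gamma'=\kappa A_2$, and we take $S=S_0=-u$. If $r\ge2$, then $\gamma'=\kappa(A_q-A_2A_r)$, and we take $S=S_0-\kappa A_2A_ru^q$. In both cases $x^+-\alpha=cy^q+w+O(|y|^{q+1})$. Since $y^+=(x^+-\alpha)+O(|x^+-\alpha|^2)$, (7) follows. ∎

The same unknown $c$ occurs in (6) and (7). This is the only property of the equation that the construction uses.

**(8) Theorem:** Let $q\ge2$ be an integer and $0<\sigma\le2/5$. Let $m$ be the least integer with $m\ge4$ and $2^m>2q$. Put
$$\Lambda=q^{m+1}+(2^m-2q)\sigma,\qquad p=\Lambda^{1/(m+1)}>q,\qquad s=\frac q{1+2\sigma}>1.\tag{9}$$
There is a Borel function $W:\mathbb R^2\to\mathbb R$, with $|W(y,\gamma)|\le C|y|^s$, which has the following property.

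Let $(y_k,\gamma_k)$ be a sequence with $y_k\to0$. Suppose that, for some constants $a$ and $c$, it satisfies (6) and (7) with $w=W(y_k,\gamma_k)$ and $y^+=y_{k+1}$. Then $y_k$ has rate at least $p$.

This is proved in Chapter III.

**Proof of (2):** Take $\Phi=x+S+W(y,\gamma)$ with $\sigma=2/5$. By (7), $|y^+|=O(|y|^s)$, so every sequence starting near $\alpha$ converges to $\alpha$. Theorem (8) then gives the rate. The invariance properties are those of $S$, $y$ and $\gamma$. For $q=2$ we have $m=4$ and $\Lambda=36.8$. ∎

## III.1 Implicit Use of Past Data Through the Residual

We first describe the idea. Round $(y,\gamma)$ to a nearby grid point $(y^*,\gamma^*)$, and take
$$w=\text{const}-q(y^*)^{q-1}(\gamma-\gamma^*).$$
By (6) and (7), the principal part of $y^+$ is then stationary at $y=y^*$, *whatever the value of $c$*. A cell of relative width $\rho$ is thus mapped into an interval of relative width about $\rho^2$.

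After several such steps, on finer and finer grids, the residuals possible for a given $f$ lie in about $1/\rho$ very short intervals. For this reason a short label, placed in the leading digits of the next residual, is enough to identify the last grid point. Once that point is known, the remaining digits determine $c$ to accuracy about $\rho^{2^m}$. The label costs a factor $\rho^{-2q}$ in the final error, so there is a net gain when $2^m>2q$.

## III.2 Scales and Zones

A *round* consists of $m+1$ steps and depends on a small number $Y>0$. All statements below are for sufficiently small $Y$. Put $B=\log(1/Y)$, $\rho_j=Y^{\sigma2^j}$ and $Y_0=Y$, and define
$$\begin{gathered}Y_{j+1}=B^2Y_j^q\quad(0\le j\le m-2),\qquad D=\lceil B^K\rho_0^{-2}\rceil,\\ Y_m=B^2DY_{m-1}^q,\qquad Y_+=B^2\rho_mY_m^q.\end{gathered}\tag{10}$$
The constant $K$ is fixed in Lemma (21), whose proof does not involve $Y_m$ or $Y_+$. We have $\rho_{j+1}=\rho_j^2$ and, as $Y\to0$,
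$$Y_j=Y^{q^j+o(1)}\ \ (j<m),\qquad Y_m=Y^{q^m-2\sigma+o(1)},\qquad Y_+=Y^{\Lambda+o(1)}.\tag{11}$$

There is $\varepsilon>0$ such that
$$\max\Big(Y_j,\frac{Y_{j+1}}{Y_j}\Big)\le\frac{Y_{j+1}}{Y_j^{q-1}}\le Y^\varepsilon\rho_{j+1}\qquad(0\le j<m).\tag{12}$$
The first inequality is immediate. For $j\le m-2$ the second follows from $q^j-\sigma2^{j+1}\ge2^j(1-2\sigma)>0$. For $j=m-1$ it follows from $q^{m-1}-2\sigma-\sigma2^m\ge8(1-2\sigma)-2\sigma>0$.

The *grid of mesh $h$* consists of the points $(y^*,\gamma^*)$ with $\gamma^*\pm y^*\in h\mathbb Z$. The *cell* of such a point is the set where both numbers $(\gamma\pm y)-(\gamma^*\pm y^*)$ lie in $[-h/2,h/2)$. The cells partition the plane. In a cell, $|y-y^*|\le h/2$ and $|\gamma-\gamma^*|\le h/2$.

Put $h_j=\rho_jY_j$ for $j<m$, and $h_m=\rho_mY_{m-1}^q$. For $0\le j\le m$, the *nodes of stage $j$* are the points of the grid of mesh $h_j$ with $Y_j/2\le y^*\le3Y_j$. The *zone* $Z_j$ is the union of their cells.

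## III.3 Histories and Their Labels

**(13) Definition:** Let $a,c$ be real with $|c|\le B$, and let $P_j=(Y_j\tau_j,g_j)$ be a node of stage $j$ for $0\le j<m$. Put
$$F_j=-(q-1)c\tau_j^q+q\tau_j^{q-1}\frac{g_j-a}{Y_j}.\tag{14}$$
We call $(a,c,P_0,\dots,P_{m-1})$ a *history* if
$$|g_j-a-cY_j\tau_j|\le B\rho_jY_j\qquad(0\le j\le m-1),\tag{15}$$
$$|\tau_{j+1}-1-F_j/B^2|\le\rho_{j+1}\qquad(0\le j\le m-2).\tag{16}$$

In this section the constants in $O(\cdot)$ depend only on $q$. We write $\tilde O(X)$ for a quantity bounded by a fixed power of $B$ times $X$. Since $1/2\le\tau_j\le3$, (14) and (15) give
$$F_j=c\tau_j^q+O(B\rho_j).\tag{17}$$

**(18) Lemma:** Let $\ell\le m-1$. Let $\mathcal H$ be a set of histories on which $F_\ell$ varies by $\tilde O(\rho_\ell)$ and $a$ varies by $\tilde O(\rho_\ell Y_\ell)$. Then $P_\ell$ takes $\tilde O(1/\rho_0)$ values on $\mathcal H$. The power of $B$ in the conclusion depends only on $q$ and the powers in the hypothesis.

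**Proof:** Take two histories in $\mathcal H$, and mark the second with bars. Put $\Delta=|c-\bar c|$ and $\delta_j=|\tau_j-\bar\tau_j|$. By (17),
$$F_j-\bar F_j=(c-\bar c)\tau_j^q+O(B\delta_j+B\rho_j).\tag{19}$$
By (16) it follows that $\delta_{j+1}=O(\Delta/B^2+\delta_j+\rho_j)$.

Suppose that for some $i\le\ell$
$$\delta_i=O(\Delta/B^2)+\tilde O(\rho_i).\tag{20}$$
Then $\delta_\ell$ obeys a bound of the same form. Using (19) with $j=\ell$ and the hypothesis on $F_\ell$, we get
$$2^{-q}\Delta\le O(\Delta/B)+\tilde O(\rho_i).$$
Since $B$ is large, $\Delta=\tilde O(\rho_i)$. Hence $\delta_i=\tilde O(\rho_i)$. By (15) and the hypothesis on $a$, also $|g_i-\bar g_i|=\tilde O(\rho_iY_i)$. So (20) implies that $P_i$ and $\bar P_i$ are within $\tilde O(h_i)$ of each other.

Condition (20) holds for $i=0$ if $\tau_0=\bar\tau_0$. There are $O(1/\rho_0)$ possible values of $\tau_0$, so there are $\tilde O(1/\rho_0)$ possible nodes $P_0$.

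Condition (20) holds for $1\le i\le\ell$ if $P_{i-1}=\bar P_{i-1}$. Indeed, (14) then gives
$$|F_{i-1}-\bar F_{i-1}|=O(\Delta+|a-\bar a|/Y_{i-1})=O(\Delta)+\tilde O(\rho_i),$$
and (16) yields (20). Thus on $\mathcal H$ each value of $P_{i-1}$ is followed by $\tilde O(1)$ values of $P_i$. Multiplying these counts proves the lemma. ∎

Call two histories *close* if
$$|F_{m-1}-\bar F_{m-1}|\le\rho_{m-1}\quad\text{and}\quad|a-\bar a|\le\rho_{m-1}Y_{m-1}.$$
Call two distinct nodes of stage $m-1$ *adjacent* if they are the last nodes of two close histories.

**(21) Lemma:** If $K=K(q)$ is large enough, the nodes $P$ of stage $m-1$ can be given labels $\chi(P)\in\{1,\dots,D\}$ so that adjacent nodes have different labels.

**Proof:** Fix $P$ and consider the histories with $P_{m-1}=P$. By (16), $F_{m-2}$ varies on them by $\tilde O(\rho_{m-1})$. By (15) and (12), $a$ varies by $\tilde O(Y_{m-1})$, which is $\tilde O(\rho_{m-1}Y_{m-2})$. Lemma (18) with $\ell=m-2$ shows that $P_{m-2}$ takes $\tilde O(1/\rho_0)$ values.

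Now fix $P_{m-2}$ as well. Then (14) with $j=m-2$ shows that $c$ varies by $\tilde O(\rho_{m-1})$. Consequently (15) and (17), with $j=m-1$, show that $a$ varies by $\tilde O(\rho_{m-1}Y_{m-1})$ and $F_{m-1}$ by $\tilde O(\rho_{m-1})$.

The same two bounds hold on the set of all histories close to one of these. By Lemma (18) with $\ell=m-1$, that set has $\tilde O(1/\rho_0)$ last nodes.

Hence $P$ has $\tilde O(\rho_0^{-2})$ adjacent nodes. Choose $K$ so that this number is less than $D$. Enumerate the nodes, and give each the least label not already used by an adjacent node. ∎

We say that a history *fits* a node $(y^*,\gamma^*)$ of stage $m$ if
$$\Big|\frac{y^*}{Y_{m-1}^q}-B^2\big(D+\chi(P_{m-1})\big)-F_{m-1}\Big|\le B\rho_m,\qquad|\gamma^*-a|\le\rho_mY_{m-1}.\tag{22}$$

**(23) Lemma:** If two histories fit the same node, then $|c-\bar c|=O(B\rho_m)$.

**Proof:** By (17), $F_{m-1}$ and $\bar F_{m-1}$ are $O(B)$. Different labels would change the middle term of (22) by at least $B^2$, so the two labels are equal. It follows that
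$$|F_{m-1}-\bar F_{m-1}|\le2B\rho_m,\qquad|a-\bar a|\le2\rho_mY_{m-1}.$$
In particular the histories are close. Their last nodes have the same label, so they coincide by Lemma (21). The result now follows from (14) with $j=m-1$. ∎

For each node $P$ of stage $m$, choose a history which fits it and let $\hat c(P)$ be its value of $c$. If there is none, put $\hat c(P)=0$. In either case $|\hat c(P)|\le B$. These choices are made once and do not depend on $f$.

## III.4 Definition of the Correction

On the cell of a node $P=(y^*,\gamma^*)$ of stage $j<m$, put
$$W=M_P-q(y^*)^{q-1}(\gamma-\gamma^*),\qquad M_P=\begin{cases}Y_{j+1},&j\le m-2,\\ B^2(D+\chi(P))Y_{m-1}^q,&j=m-1.\end{cases}\tag{24}$$
On the cell of a node $P$ of stage $m$, put
$$W=Y_+-\hat c(P)(y^*)^q.\tag{25}$$

To handle arbitrary starting points we add an *entry zone* $Z_*$. It is the union of the cells of mesh $Y^{1/s}/B$ whose grid points satisfy
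$$\tfrac12Y^{1/s}\le|y^*|\le2(Y/B)^{1/q}.$$
It contains every point with $Y^{1/s}\le|y|\le(Y/B)^{1/q}$. On $Z_*$ put $W=Y$.

Choose a small $Y^{(0)}$ and let $Y^{(\nu+1)}=(Y^{(\nu)})_+$. Make the above definitions for each $Y=Y^{(\nu)}$, which we call round $\nu$. The corresponding values of $B$ satisfy $B_{\nu+1}/B_\nu\to\Lambda$.

Up to $o(1)$, the values of $\log|y|/\log Y$ on $Z_*,Z_0,\dots,Z_m$ are
$$[1/q,\,1/s],\quad1,\quad q,\quad\dots,\quad q^{m-1},\quad q^m-2\sigma.$$
The next entry zone begins at $\Lambda/q>q^m$. So all the zones are disjoint if $Y^{(0)}$ is small enough. Put $W=0$ outside them.

We have $W=O(Y_{j+1})$ on $Z_j$ for $j<m$, and $W=O(BY_m^q)$ on $Z_m$. Hence, by (11),
$$|W|\le|y|^{q-\eta-o(1)}\ \text{ outside the entry zones as }y\to0,\qquad\eta=2\sigma/q^{m-1}.\tag{26}$$
On the entry zones $W=O(|y|^s)$. Since $q-\eta\ge q(1-\sigma/8)>s$, we have $|W|\le C|y|^s$ everywhere.

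## III.5 Rate of Convergence

Fix a sequence as in Theorem (8), and write $z_k=(y_k,\gamma_k)$. The constants in $O(\cdot)$ may now depend on the sequence. In all sufficiently late rounds, $B$ exceeds $|c|$ and any fixed one of these constants.

**(27) Lemma:** In every sufficiently late round:

(a) if $z_k\in Z_*$, then $z_{k+1}\in Z_0$;

(b) if $z_k\in Z_0$, then $z_{k+m+1}$ lies in the zone $Z_0$ of the next round.

**Proof:** In case (a), (7) gives $y_{k+1}=Y+O(|y_k|^q+|y_k|Y)=Y(1+O(1/B))$.

For (b), suppose that $z_{k+j}=(Y_jt,\gamma)$ lies in the cell of a node $P_j=(Y_j\tau_j,g_j)$ of stage $j<m$. Then
$$|t-\tau_j|\le\rho_j/2,\qquad|\gamma-g_j|\le\rho_jY_j/2,\qquad\gamma=a+cY_jt+O(Y_j^2).$$
Since $Y_j\le\rho_j$, condition (15) holds for the true values of $a$ and $c$.

Substitute (24) in (7), and use $t^q-q\tau_j^{q-1}t=-(q-1)\tau_j^q+O(\rho_j^2)$. The remainders from (6) and (7) contribute $O(Y_jY_{j+1})$, which is $O(Y_j^q\rho_{j+1})$ by (12). We obtain
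$$y_{k+j+1}=M_{P_j}+Y_j^q\big(F_j+O(\rho_{j+1})\big).\tag{28}$$
Here $F_j=O(1)$ by (17).

If $j\le m-2$, then (28) reads
$$y_{k+j+1}/Y_{j+1}=1+F_j/B^2+O(\rho_{j+1}/B^2).$$
So $z_{k+j+1}\in Z_{j+1}$, and its node satisfies (16). By induction, $(a,c,P_0,\dots,P_{m-1})$ is a history.

For $j=m-1$, (28) gives $1-o(1)\le y_{k+m}/Y_m\le2+o(1)$. So $z_{k+m}$ lies in the cell of a node $P=(y^*,\gamma^*)$ of stage $m$. The first inequality in (22) follows from (28) and the choice of $h_m$. The second follows from $|\gamma^*-a|=O(Y_m)$ and (12). The true history therefore fits $P$, and Lemma (23) gives $\hat c(P)=c+O(B\rho_m)$.

Finally, $|y_{k+m}-y^*|\le\rho_mY_m$ and $Y_m\le\rho_m$. So (7) and (25) give
$$y_{k+m+1}=Y_++O(B\rho_mY_m^q)=Y_+\big(1+O(1/B)\big).\qquad∎$$

**Proof of (8):** Put $U_\nu=(Y^{(\nu)}/B_\nu)^{1/q}$. We claim that for some $k_0$ and $\nu_0$,
$$|y_{k_0+i(m+1)}|\le U_{\nu_0+i}\qquad(i=0,1,2,\dots).\tag{29}$$

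If the sequence visits entry zones infinitely often, it visits arbitrarily late ones. Then (29) follows from Lemma (27).

Otherwise, discard an initial segment so that it visits none. By (7) and (26), $|y_{k+1}|\le|y_k|^{q-\eta-o(1)}$. Let $\nu$ be large and $Y=Y^{(\nu)}$, and suppose that $|y_k|\le U_\nu$. Since $z_k\notin Z_*$, we have $|y_k|<Y^{1/s}$. Thus
$$|y_{k+m+1}|\le Y^{(q-\eta)^{m+1}/s-o(1)},\qquad\text{while}\qquad U_{\nu+1}=Y^{\Lambda/q+o(1)}.$$
The first exponent is the larger. Indeed, $(m+1)/q^m\le5/16$ and $\sigma\le2/5$, so
$$(1+2\sigma)\Big(1-\frac{2\sigma}{q^m}\Big)^{m+1}\ge(1+2\sigma)\Big(1-\frac{5\sigma}8\Big)>1+\frac\sigma2\ge\frac\Lambda{q^{m+1}}.$$
Hence $|y_{k+m+1}|\le U_{\nu+1}$, and (29) follows by induction.

The sequence $|y_k|$ is eventually nonincreasing, and $\log(1/U_\nu)=\Lambda^{\nu+o(\nu)}$. So (29) gives rate at least $\Lambda^{1/(m+1)}=p$. ∎

## IV.1 Algorithms Below the Critical Smoothness

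**Proof of (3):** Put $\omega=1+3\sigma$, and choose $\sigma\le 2/5$ so small that $s\ge(r+\theta)\omega$.

*The algorithm.* For each round choose a smooth function $\zeta$ supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac12+\frac1B,\frac12-\frac1B]$, with $|\zeta^{(n)}|\le C_nB^n$. On a cell of a zone of this round, with mesh $h$ and grid point $(y^*,\gamma^*)$, put
$$\widetilde W=\zeta\Big(\frac{\gamma+y-\gamma^*-y^*}h\Big)\,\zeta\Big(\frac{\gamma-y-\gamma^*+y^*}h\Big)\,W.$$
Put $\widetilde W=0$ elsewhere, and take $\Phi=x+S+\widetilde W(y,\gamma)$. Since $\widetilde W=O(|y|^s)$, (a) follows from (7).

*Smoothness.* The function $\widetilde W$ is of class $C^\infty$ where $y\ne0$. Up to $o(1)$, the ratio $\log h/\log|y|$ is at most

- $1+\sigma$ on $Z_j$ for $j<m$,
- $(1+\sigma)/(1-\sigma/8)<1+2\sigma$ on $Z_m$,
- $1+2\sigma$ on $Z_*$.

So $h/B\ge|y|^\omega$ on every zone if $Y^{(0)}$ is small. On each cell $W$ is affine, with gradient $O(|y|^{q-1})$. Therefore every partial derivative of order $n$ satisfies
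$$|\partial^n\widetilde W|\le C_n|y|^{s-n\omega}\le C_n|y|^{(r+\theta-n)\omega}\qquad(0<|y|\le1).\tag{30}$$
The derivatives of order less than $r$ are $o(|y|)$, and those of order $r$ tend to $0$ with $y$. So $\widetilde W\in C^r$.

Take two points at distance $\delta$, and let $v\le1$ be the larger of their values of $|y|$. If $\delta\ge v^\omega/2$, then (30) with $n=r$ shows that the values of $\partial^r\widetilde W$ differ by $O(v^{\theta\omega})=O(\delta^\theta)$. If $\delta<v^\omega/2$, the segment joining the points lies in $v/2\le|y|\le v$. Then (30) with $n=r+1$ bounds the difference by $O(\delta v^{(\theta-1)\omega})=O(\delta^\theta)$. Since $y$, $\gamma$ and $S$ are analytic on $\Omega$, we have $\Phi\in C^{r,\theta}$.

*Proof of (b).* The map $\varphi(x,\lambda)=\Phi(d(f_\lambda,x))$ is $C^1$ near $\{\alpha\}\times J$. Also $\varphi-\alpha=O(|x-\alpha|^s)$ uniformly in $\lambda\in J$. So both of its partial derivatives vanish at $x=\alpha$.

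Given $\epsilon>0$, choose an interval $T$ centered at $\alpha$ such that $|\partial_x\varphi|\le\frac12$ and $|\partial_\lambda\varphi|\le\epsilon$ on $T\times J$. Fix $x_0\in T$. The iterates $x_k(\lambda)$ stay in $T$, and $|dx_k/d\lambda|\le2\epsilon$ by induction.

At $x=\alpha$ we have $\partial_\lambda y=0$. At the same point, $\partial_\lambda\gamma$ equals $1/(2f_\lambda'(\alpha))$ if $r=1$, and $\kappa\, r!/f'(\alpha)$ if $r\ge2$. So if $\epsilon$ and $T$ are small, the functions
$$\lambda\mapsto\gamma_k(\lambda)\pm y_k(\lambda)$$
are bounded and monotone, with derivatives bounded away from zero, uniformly in $k$.

In a zone of round $\nu$ with mesh $h$, the functions $\widetilde W$ and $W$ can differ only where $\gamma+y$ or $\gamma-y$ is within $h/B_\nu$ of $h(\mathbb Z+\frac12)$. For a given $k$ and a given zone, this happens for a set of $\lambda$ of measure $O(1/B_\nu)$.

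If $T$ is small, then $|y_k|\le\exp(-s_1^k)$ for a fixed $s_1\in(1,s)$. On the zones of round $\nu$ we have $|y|\ge Y^{(\nu+1)}$. Hence these $m+2$ zones can be visited only at times $k=O(\nu+1)$.

Since $\sum_\nu(\nu+1)/B_\nu<\infty$, the Borel–Cantelli lemma shows that, for almost every $\lambda$, we have $\widetilde W(y_k,\gamma_k)=W(y_k,\gamma_k)$ for all large $k$. Theorem (8) applies to this tail of the sequence and proves (b).

*Proof of (c).* Write a polynomial with a marked simple root as
$$f_z=\sum_{j=1}^Nb_j(x-\alpha)^j,\qquad z=(\alpha,b_1,\dots,b_N),\quad b_1\ne0.$$
The map from $z$ to the coefficients of $f_z$ is a local diffeomorphism, so it takes null sets to null sets. Varying $\lambda$ in (b) is the same as varying $b_r$, and the rate is a Borel function of $(z,x_0)$. So (c) follows from (b) and Fubini's theorem. ∎

## IV.2 Algorithms of Critical Smoothness

**Proof of (4):** With $f_z$ as above, put $\psi(z,e)=\Phi(d(f_z,\alpha+e))-\alpha$. This function is $C^q$ near $e=0$. Let
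$$E=\{z:\partial_e^j\psi(z,0)=0\ \text{ for }0\le j\le q\}.$$
If $z\notin E$, Taylor's theorem gives $|\psi(z,e)|\ge c|e|^q$ for small $e$. It suffices to show that $E$ is null.

Let $E'$ be the set of $z$ such that all partial derivatives of $\psi$ of order at most $q$, in all the variables, vanish at $(z,0)$. The gradient of a $C^1$ function vanishes almost everywhere on its zero set. Applying this repeatedly to the functions $\partial_e^j\psi(\cdot,0)\in C^{q-j}$ shows that $E\setminus E'$ is null.

Suppose that $z,\bar z\in E'$ differ only in the coordinate $b_q$, with $\bar b_q-b_q=\mu\ne0$. For small $e$ put
$$f^*=f_z+\mu(x-\alpha-e)^q.$$
Then $f^*=f_{z^*}$ with $z^*=\bar z+O(e)$, and its marked root is
$$\alpha^*=\alpha-\mu(-e)^q/b_1+o(|e|^q).$$
The polynomials $f^*$ and $f_z$ have the same data at $\alpha+e$. Therefore
$$\alpha^*-\alpha=\psi(z,e)-\psi(z^*,\alpha+e-\alpha^*).$$
The right side is $o(|e|^q)$, by Taylor's theorem at $(z,0)$ and at $(\bar z,0)$. This is a contradiction.

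So the Borel set $E'$ meets each line in the $b_q$ direction at most once. It is null by Fubini's theorem. ∎

## V.1 Multipoint Algorithms

**(31) Theorem:** For every $n\ge2$ there is a translation invariant iteration without memory, using at most $n-1$ values of $f$ and one value of $f'$ per step, with the following property. For some $p>2^{n-1}$ and every real $f$ of class $C^{n+1}$ near a simple root, every sequence starting near the root converges to it with rate at least $p$.

**Proof:** The case $n=2$ is Theorem (2). Let $n\ge3$ and, in this proof, put $q=2^{n-1}$. We start from the inverse interpolation method of [4].

Let $G$ be the local inverse of $f$, with Taylor coefficients $G_j$ at $0$. Put $\xi_1=x$. For $1\le i\le n-1$, put $v_i=f(\xi_i)$, let $Q_i$ be the Hermite interpolant of $G$ at $v_1,v_1,v_2,\dots,v_i$, and put $\xi_{i+1}=Q_i(0)$. If some $v_i$ is zero, the step returns $\xi_i$. The interpolation error formula gives
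$$\xi_{i+1}-\alpha=(-1)^i\big(G_{i+1}+O(v_1)\big)v_1^2v_2\cdots v_i.$$
In particular, near $\alpha$ the nonzero $v_i$ are distinct.

Put $y=f(x)/f'(x)=G_1v_1+O(v_1^2)$. Induction on $i$ gives
$$\xi_n-\alpha=H\,G_n\,y^q+O(|y|^{q+1}),$$
where $H$ is a fixed polynomial in $1/G_1,G_2,\dots,G_{n-1}$.

Let $\hat G_j$ be the coefficients of $Q_{n-1}$. The interpolant of the degree $n$ Taylor polynomial of $G$ is that polynomial minus $G_n(v-v_1)^2(v-v_2)\cdots(v-v_{n-1})$. The Taylor remainder has divided differences $O(y^2)$ of all orders less than $n$, so its interpolant has coefficients $O(y^2)$. Thus
$$\hat G_{n-1}=G_{n-1}+2G_ny/G_1+O(y^2),\qquad\hat G_j=G_j+O(y^2)\quad(j\le n-2).$$

Let $\Gamma(G_1,\dots,G_{n-1})$ be the antiderivative of $G_1H/2$ with respect to $G_{n-1}$ which vanishes at $G_{n-1}=0$. Put $\gamma=\Gamma(\hat G_1,\dots,\hat G_{n-1})$. Then (6) and (7) hold for $x^+=\xi_n+w$, with $c=HG_n$.

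Take $w=W(y,\gamma)$ and apply Theorem (8). A translation of the variable shifts every $\xi_i$ and leaves $y$ and $\gamma$ unchanged, so the iteration is translation invariant. ∎

## V.2 Affine Invariant Algorithms

**(32) Theorem:** For $r\ge3$ there is a scale invariant Borel algorithm which commutes with every invertible affine change of $x$ and has the following property. For some $p>r+1$ and every admissible $(f,\alpha)$ with $f''(\alpha)\ne0$, every sequence starting near $\alpha$ converges to $\alpha$ with rate at least $p$.

**Proof:** Again $q=r+1$. Where $A_2\ne0$, put
$$y=uA_2,\qquad\gamma=\frac{\kappa A_r}{A_2^{r-1}},\qquad L=\frac{\kappa A_r\big((r-2)A_2^2-(r-1)A_3\big)}{A_2^{r+1}}.$$
These three quantities are affine and scale invariant. With $S_0$ as in Lemma (5), define
$$\Phi=x+S_0+\frac{Ly^q+W(y,\gamma)}{A_2},$$
and put $\Phi=x+S_0$ where $A_2=0$. Both $S_0$ and $1/A_2$ transform like a displacement in $x$, so $\Phi$ has the stated invariance.

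From $A_j'=A_{j+1}-A_2A_j$ we find that (6) holds with $c$ equal to the value of $\kappa A_q/A_2^r+L$ at $\alpha$. The expansion of $x+S_0-\alpha$ in Lemma (5), together with $y=A_2(\alpha)e+O(e^2)$, gives (7) with the same $c$. Theorem (8) applies. ∎

## VI. Concluding Remarks

The gain in each round comes from its last step, and the other steps lose a little. This is why the results are consistent with the one-step bounds in [3] and [7], and with Cohen's optimality theorem for his stronger notion of rate. The algorithms require exact arithmetic and their advantage is asymptotic, so they are not proposed for computation.

We have not determined the best rate of a translation invariant algorithm, or what happens in the endpoint class $C^{r,1}$. We also do not know whether the analogue of Theorem (2) holds for systems of equations.
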